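\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\newcommand{\cee}{\mathcal{C}}
\newcommand{\st}{\colon\,}
\newcommand{\caze}[2]{\smallskip\noindent\textbf{Case {#1}:} \textit{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\title{Locally Bounded Errors at the Integrality Gap:\\ Rounding for Correlation Clustering and Biclustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
  We study how accurately a fractional correlation clustering can be
  rounded when the errors must be controlled at every vertex
  separately. The best published algorithms multiply the errors at a
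  vertex by at most $5$, both on complete graphs and on one side of a
  complete bipartite graph. On complete graphs, we give a deterministic
  algorithm that charges each vertex $3$ times its fractional error on
  positive edges plus $21/5$ times its fractional error on negative
  edges. The coefficient $3$ is optimal, however much is charged to
  negative edges. With a different parameter, the same algorithm
  achieves the uniform factor $16/5$, against a lower bound of $3$. For
  one-sided biclustering we determine the optimal factor, which is
  exactly $3$.
\end{abstract}

\section{Introduction}
In the correlation clustering problem of Bansal, Blum, and
Chawla~\cite{BBC}, the edges of a graph are labeled $+$ or $-$, and the
vertices are to be partitioned into any number of clusters. A positive
edge between clusters is an \emph{error}, as is a negative edge inside a
cluster. The classical objective is the total number of errors. On
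complete graphs, Charikar, Guruswami, and Wirth~\cite{CGW} rounded the
natural metric relaxation with a loss of $4$; Ailon, Charikar, and
Newman~\cite{ACN} reduced the loss to $2.5$; and Chawla, Makarychev,
Schramm, and Yaroslavtsev~\cite{CMSY} reduced it to $2.06$. The last
paper also shows that the integrality gap on complete bipartite graphs
is $3$.

A clustering with few errors in total may still serve some vertices
badly. Puleo and Milenkovic~\cite{PM} therefore considered general
functions of the vector that lists the errors at each vertex. Their main
theorem rounds any fractional clustering of a complete graph so that
\emph{every coordinate} of this vector grows by a factor of at most about
$48$. They obtained the factor $10$ for one side of a complete bipartite
graph. Charikar, Gupta, and Schwartz~\cite{CGS} lowered both factors to
$7$, and Kalhan, Makarychev, and Zhou~\cite{KMZ} lowered both to $5$. To
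our knowledge, these remain the best published factors.

Later work has concentrated on particular objectives. For the number of
errors at the worst vertex, Heidrich, Irmai, and Andres~\cite{HIA} gave
a $4$-approximation, and Cao, Roche, and Su~\cite{CRS} gave a
$3$-approximation. These algorithms compare every vertex with a single
common bound. Davies, Moseley, and Newman~\cite{DMN} and Cao, Li, and
Ye~\cite{CLY} find one clustering that approximates many symmetric norms
at once, with larger constants.

We return to the vertex-by-vertex guarantee and ask how small its
constants can be. It is helpful to separate the fractional error at a
vertex $v$ into the part $\err^+(x)_v$ on positive edges and the part
$\err^-(x)_v$ on negative edges. On complete graphs we prove a range of
bounds, whose two ends are
\[
  \err(\cee)_v \leq 3\err^+(x)_v + \tfrac{21}{5}\err^-(x)_v
  \qquad\text{and}\qquad
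  \err(\cee)_v \leq \tfrac{16}{5}\err(x)_v .
\]
Each improves both coefficients of~\cite{KMZ}. We also prove that no
bound of this form has a coefficient below $3$ on positive edges. Thus
the best coefficient on positive edges is exactly $3$, and the best
uniform factor lies in $[3,16/5]$. We do not settle whether the uniform
factor $3$ is attainable on complete graphs. For one-sided biclustering
we prove that it is.

The algorithms of~\cite{PM,CGS,KMZ} output balls or singletons. On
complete graphs, we use a ball only as the starting point of a local
search for a dense set. The measure of density is designed so that a
vertex whose errors cannot be paid for always exhibits an improving
move.

Section~\ref{sec:formal} contains the definitions and the accounting
scheme. Section~\ref{sec:complete} treats complete graphs, and
Section~\ref{sec:bip} treats one-sided biclustering.
Section~\ref{sec:lower} gives the lower bound for both settings. An
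elementary inequality is deferred to Appendix~\ref{apx:details}.

\section{Framework and Formal Definitions}\label{sec:formal}
We work in the framework of~\cite{PM}. Let $G$ be a labeled graph on $n$
vertices, and let $N^+(v)$ and $N^-(v)$ be the sets of positive and
negative neighbors of $v$. We write $a_+=\max\{a,0\}$. All decimal
constants in the proofs are exact.

\begin{definition}
  A \emph{clustering} is a partition of $V(G)$. A \emph{fractional
  clustering} is a pseudometric $x$ on $V(G)$ with values in $[0,1]$. Its
  \emph{error vector} is $\err(x)=\err^+(x)+\err^-(x)$, where
  \[
    \err^+(x)_v=\sum_{w\in N^+(v)}x_{vw},\qquad
    \err^-(x)_v=\sum_{w\in N^-(v)}(1-x_{vw}).
  \]
  For a clustering $\cee$, we let $\err(\cee)_v$ be the number of errors
  incident to $v$.
\end{definition}

The \emph{$f$-Correlation Clustering} problem asks for a clustering that
minimizes $f(\err(\cee))$. Suppose that $f$ is nondecreasing in each
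coordinate and that $f(cy)\leq cf(y)$ for $c\geq0$. A coordinatewise bound
$\err(\cee)\leq c\err(x)$ then gives $f(\err(\cee))\leq cf(\err(x))$.
Consequently, Theorem~\ref{thm:complete} below gives a
$16/5$-approximation whenever the fractional problem can be solved
exactly, as for weighted sums and weighted maxima. It gives a
$(16/5+\epsilon)$-approximation whenever the fractional problem can be
approximated arbitrarily well, as for weighted $\ell^p$ norms.
Theorem~\ref{thm:bip} has the same consequences with $3$ in place of
$16/5$.

Both algorithms proceed in rounds, each of which removes one cluster from
the set $S$ of unclustered vertices. We use the accounting of~\cite{KMZ}.
To prove that $\err(\cee)_v\leq c\err^+(x)_v+c'\err^-(x)_v$, we pass to
the rescaled pseudometric
\[ d=cx. \]

\begin{definition}
  The \emph{budget} of an edge $vw$ is $d_{vw}$ if the edge is positive,
  and $c'(1-x_{vw})$ if it is negative. Its \emph{surplus} is its budget,
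  minus $1$ if it is an error. An edge is \emph{settled} in the first
  round in which one of its endpoints is clustered.
\end{definition}

Each edge is settled once. It therefore suffices to show that, in every
round, the edges settled at $v$ have nonnegative total surplus.

\section{A Rounding Algorithm for Complete Graphs}\label{sec:complete}
Fix $c\in[3,16/5]$. For $v\in S$, let
\[ L(v)=\sum_{w\in S}(1-d_{vw})_+ , \]
where the sum includes $w=v$. Up to scaling, this is the score that
selects pivots in~\cite{KMZ}. To measure the density of a set, define
\[
  \gamma(a)=\min\{2-a,\ 1.4-0.4a\}=2-a-0.6(1-a)_+,
  \qquad
  \gamma(A,B)=\sum_{u\in A}\sum_{w\in B}\gamma(d_{uw}).
\]
The sum $\gamma(A,A)$ includes the diagonal terms. The \emph{value}
$\val(A)$ is the smaller root of
\[ q_A(\lambda)=\gamma(A,A)-2\lambda|A|+0.6\lambda^2 . \]
Since $\gamma(a)\leq1.4$ for $a\geq0$, we have $q_A(|A|)\leq0$. Also,
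$q_A$ is strictly decreasing on $(-\infty,|A|]$. Hence $\val(A)$ exists
and is at most $|A|$. For example, a set of diameter $0$ has value $|A|$.

The \emph{candidates} for a set $T\subseteq S$ are the sets
\[
  T\cup\{v\},\qquad T-\{v\},\qquad
  \{w\in T\st d_{vw}\leq\rho\},\qquad \{w\in T\st d_{vw}>\rho\},
\]
where $v\in S$ and $\rho\geq1$. There are $O(n^2)$ of them. The rounding
procedure is Algorithm~\ref{alg:complete}. It never reads the labels, so
its output is good for all labelings at once.

\begin{algorithm}[ht]
  \caption{Rounding on a complete graph, with parameter $c\in[3,16/5]$.}
  \label{alg:complete}
  \begin{algorithmic}
    \STATE{Set $d=cx$ and $S=V(G)$.}
    \WHILE{$S\neq\emptyset$}
    \STATE{Choose $z\in S$ maximizing $L(z)$, and set $T=\{w\in S\st d_{zw}\leq1\}$.}
    \WHILE{some candidate $A$ for $T$ has $\val(A)\geq\val(T)+1/(400n)$}
    \STATE{Replace $T$ by $A$.}
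    \ENDWHILE
    \STATE{Output the cluster $T$, and remove it from $S$.}
    \ENDWHILE
  \end{algorithmic}
\end{algorithm}

The search is non-oblivious in the sense of Khanna, Motwani, Sudan, and
Vazirani~\cite{KMSV}: it improves an auxiliary function rather than the
objective. Local search was applied to other correlation clustering
objectives in~\cite{CGS,CLPTYZ}. Our analysis also adapts the standard
fact that the members of a densest subgraph have large degree into it,
while the other vertices have small degree. These degree conditions are
not enough by themselves, because a set might consist of two distant
pieces. The last two kinds of candidates, together with the term
$0.6\lambda^2$, exclude such sets.

\begin{lemma}\label{lem:start}
  Throughout each round, $\val(T)\geq\max_{v\in S}L(v)\geq1$.
\end{lemma}
\begin{proof}
  The value only increases, so it suffices to consider the initial set
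  $T$. For $u\in T$, let $t_u=1-d_{zu}\in[0,1]$. Since $\gamma$ is
  decreasing and $(t_u+t_w-1)_+\leq t_ut_w$, we have
  \[
    \gamma(d_{uw})\geq\gamma(2-t_u-t_w)\geq t_u+t_w-0.6t_ut_w .
  \]
  Summing over $u,w\in T$ gives $q_T(L(z))\geq0$. As $L(z)\leq|T|$, it
  follows that $\val(T)\geq L(z)$. The term $w=z$ shows that $L(z)\geq1$.
\end{proof}

Now fix a round, and let $T$ be the cluster it outputs. We normalize by
giving every vertex the weight $\omega=1/\val(T)\leq1$. Put
$m=\omega|T|\geq1$, $\nu=m-1$, and $\Gamma(A,B)=\omega^2\gamma(A,B)$. The
definition of $\val(T)$ becomes
\begin{equation}\label{eq:total}
  \Gamma(T,T)=2m-0.6,\qquad\text{or equivalently}\qquad
  \omega^2\sum_{u,w\in T}\bigl(1.4-\gamma(d_{uw})\bigr)=0.8\nu+1.4\nu^2 .
\end{equation}
Fix also a vertex $v\in S$ and a radius $\rho\geq1$. Split $T$ into
$X=\{w\in T\st d_{vw}\leq\rho\}$ and $Y=T-X$, and define
\begin{gather*}
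  P=\omega|X|,\qquad Q=\omega|Y|,\qquad
  D=\omega\sum_{w\in X}(1-d_{vw}),\qquad
  \beta=\omega\sum_{w\in Y}(3-d_{vw}),\\
  \alpha=\omega\sum_{w\in T}(1-d_{vw})_+,\qquad
  g=\omega\sum_{w\in T}\gamma(d_{vw}),\qquad
  U=P-Q,\qquad Z=P\beta-QD .
\end{gather*}
Directly from these definitions,
\begin{equation}\label{eq:ident}
  g=U+D+\beta-0.6\alpha,\qquad U\beta=Z+Q(D-\beta),\qquad UD=Z+P(D-\beta).
\end{equation}

\begin{observation}\label{obs}
  We have $D\leq\alpha\leq1$ and
  $\Gamma(X,Y)\leq\min\{Z,\ 0.6PQ+0.4Z\}$.
\end{observation}
\begin{proof}
  Clearly $D\leq\alpha\leq\omega L(v)$, and $\omega L(v)\leq1$ by
  Lemma~\ref{lem:start}. For $u\in X$ and $w\in Y$, the triangle
  inequality gives $2-d_{uw}\leq(3-d_{vw})-(1-d_{vu})$. Hence
  $\omega^2\sum_{u\in X,\,w\in Y}(2-d_{uw})\leq Z$. Now use
  $\gamma(a)=\min\{2-a,\ 0.6+0.4(2-a)\}$.
\end{proof}

To state the consequences of the stopping rule, let
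\[
  \varphi(p)=\begin{cases}2p-1.4p^2,&0\leq p\leq1,\\ 0.6,&p\geq1.\end{cases}
\]
Note that $\varphi(p)\geq0.6\min\{p,1\}$ for all $p\geq0$, and that
$\varphi(p)\geq0.6$ for $p\geq3/7$.

\begin{lemma}\label{lem:local}
  The following statements hold.
  \begin{enumerate}[(a)]
  \item If $v\notin T$, then $g<1$. If $v\in T$, then $g\geq1+0.4\omega$.
  \item $2\Gamma(X,Y)\geq\varphi(P)+\varphi(Q)-0.6-\omega^2/100$.
  \item $2Z\geq\varphi(\min\{P,Q\})-\omega^2/100$, and $Z\geq0$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $\lambda=\val(T)$, and let $A$ be a candidate with
  $|A|\geq\lambda$. If $\val(A)\leq\lambda$, then $q_A(\lambda)\leq0$.
  Otherwise, the stopping rule gives
  $q_A(\lambda)\leq2|A|(\val(A)-\lambda)\leq1/200$. Thus every candidate
  $A$ with $\omega|A|\geq1$ satisfies
  \begin{equation}\label{eq:cand}
    \Gamma(A,A)\leq2\omega|A|-0.6+\omega^2/200 .
  \end{equation}

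  (a) If $v\notin T$, apply \eqref{eq:cand} to $T\cup\{v\}$ and subtract
  \eqref{eq:total}. We obtain
  $2\omega g+1.4\omega^2\leq2\omega+\omega^2/200$, so $g<1$.

  If $v\in T$ and $\nu\geq\omega$, the same computation for $T-\{v\}$
  gives $-2\omega g+1.4\omega^2\leq-2\omega+\omega^2/200$, so
  $g\geq1+0.4\omega$. If $v\in T$ and $\nu=j\omega$ with $0\leq j<1$, we
  use the second form of \eqref{eq:total}. Its terms are nonnegative, and
  those involving $v$ sum to $2\omega(1.4m-g)$. Therefore
  \[
    g\geq1.4+1.4\nu-0.4j-0.7j\nu\geq1+0.4(1-j)+0.7j\omega\geq1+0.4\omega .
  \]

  (b) We have $\Gamma(X,X)\leq2P-\varphi(P)+\omega^2/200$. This is
  \eqref{eq:cand} when $P\geq1$, and follows from $\gamma\leq1.4$ when
  $P<1$. Subtract this bound and the analogous bound for $Y$ from
  \eqref{eq:total}.

  (c) Since $\max\{P,Q\}\geq1/2$, we have $\varphi(\max\{P,Q\})\geq0.6$.
  The first claim now follows from (b) and Observation~\ref{obs}. If $X$
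  or $Y$ is empty, then $Z=0$. Otherwise,
  $\varphi(\min\{P,Q\})\geq0.6\omega$, and so $Z>0$.
\end{proof}

The next two lemmas will pay for the errors at vertices inside and
outside the cluster, respectively.

\begin{lemma}\label{lem:in}
  If $v\in T$, then $U+\min\{\beta+0.2Q,\ 1.4\beta\}\geq1$.
\end{lemma}
\begin{proof}
  If $Y=\emptyset$, then $\beta=0$ and $U=m\geq1$. Assume therefore that
  $Q\geq\omega$. Lemma~\ref{lem:local}(a), \eqref{eq:ident}, and
  $\alpha\geq D$ give
  \begin{equation}\label{eq:member}
    U+\beta+0.4D\geq1+0.4\omega .
  \end{equation}

  Suppose first that $U+\beta+0.2Q<1$. Then $\beta<1-P+0.8Q$, and
  \eqref{eq:member} gives $D>Q/2+\omega$. Hence
  \[
    2Z<J-2\omega^2,\qquad\text{where } J=2P-2P^2+1.6PQ-Q^2 .
  \]
  By Observation~\ref{obs} and Lemma~\ref{lem:local}(b), this implies
  \[ \varphi(P)+\varphi(Q)-0.6<\min\{J,\ 1.2PQ+0.4J\}. \]
  Lemma~\ref{lem:poly} in Appendix~\ref{apx:details} shows that this is
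  impossible when $P+Q\geq1$. Thus $U+\beta+0.2Q\geq1$.

  Now suppose that $U+1.4\beta<1$. By what we just proved, $\beta<Q/2$.
  By \eqref{eq:member}, $D>\beta+\omega$, so \eqref{eq:ident} gives
  $U\beta>Z+\omega^2>0$. Since $D\leq1$, inequality \eqref{eq:member}
  prevents $U$ and $\beta$ from both being negative. So both are positive,
  and in particular $Q<P$ and $U<1$. Lemma~\ref{lem:local}(c) now gives
  \[ \varphi(Q)<2U\beta<Q. \]
  This forces $Q>3/7$, whence $2U\beta>\varphi(Q)\geq0.6$. But then
  $U+1.4\beta>U+0.42/U>1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:out}
  If $v\notin T$ and $D>0$, then $D\leq\min\{\beta+0.2Q,\ 1.4\beta\}$.
\end{lemma}
\begin{proof}
  Suppose not. We show that $g\geq1$, contrary to
  Lemma~\ref{lem:local}(a). Since $D>0$, we have $P>0$ and
  $\beta=(Z+QD)/P\geq0$. Hence $D>\beta$, and \eqref{eq:ident} gives
  $UD>0$. So $U>0$, and Lemma~\ref{lem:local}(c) reads
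  \begin{equation}\label{eq:Z}
    2Z\geq\varphi(Q)-\omega^2/100 .
  \end{equation}
  Since $g\geq U+D+\beta-0.6$, we may assume that $U<1.6$.

  \caze{1}{$\beta<Q/2$.} Here $D>1.4\beta$ and $Q\geq\omega$. By
  \eqref{eq:ident},
  \[ 0\leq2Z\leq2\beta(U-0.4Q). \]
  We claim that $Q>0.39$. Otherwise, the right side is at most
  $Q(1.6-0.4Q)$, while \eqref{eq:Z} gives $2Z\geq2Q-1.41Q^2$. Together
  these give $1.01Q\geq0.4$, which is false for $Q\leq0.39$. Thus
  $\varphi(Q)\geq\varphi(0.39)>0.56$, and $2Z>0.55$. It follows that
  $D+\beta>2.4\beta\geq2.4Z/U>0.64/U$, so
  \[ g>U+0.64/U-0.6\geq1 . \]

  \caze{2}{$\beta\geq Q/2$ and $m\geq1.7$.} Here $D-\beta>0.2Q$. By
  \eqref{eq:ident}, $U(D+\beta)=2Z+m(D-\beta)$. Using \eqref{eq:Z} and
  $\alpha\leq1$, we obtain
  \[ U(g-1)\geq\varphi(Q)-0.01+0.34Q-U(1.6-U). \]
  If $Q\geq0.45$, the right side is at least $0.6-0.01+0.153-0.64>0$. If
  $Q<0.45$, then $U\geq1.7-2Q>0.8$, so
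  $U(1.6-U)\leq(1.7-2Q)(2Q-0.1)$. The right side is then at least
  $2.6Q^2-1.26Q+0.16$, which is positive because its discriminant is
  negative.

  \caze{3}{$\beta\geq Q/2$ and $m<1.7$.} Again $D-\beta>0.2Q$, but now we
  need a better bound on $\alpha$. Let $X_1=\{w\in X\st d_{vw}\leq1\}$,
  let $X_2=X-X_1$, and let $E=\omega\sum_{w\in X_2}(d_{vw}-1)$. Since
  $\rho\geq1$, we have $\alpha=D+E\geq E$. Applying the triangle inequality
  to the pairs between $X_1$ and $X_2$ gives
  \[
    \omega^2\sum_{u,w\in X}d_{uw}\geq2\omega\bigl(|X_1|E+|X_2|\alpha\bigr)\geq2PE .
  \]
  As $1.4-\gamma(a)\geq0.4a$, this has two consequences. First,
  \eqref{eq:total} gives $PE\leq\nu+1.75\nu^2$. Second,
  $\Gamma(X,X)\leq1.4P^2-0.8PE$. Together with $\Gamma(Y,Y)\leq1.4Q^2$,
  \eqref{eq:total}, and Observation~\ref{obs}, the latter gives
  \[ 2Z\geq2m-0.6-0.7(m^2+U^2)+0.8PE . \]
  Also, $(m-0.6P)(D-\beta)\geq0.08Q=0.04(m-U)$. Substituting $\alpha=D+E$
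  in \eqref{eq:ident} and using $U\leq P$, we find
  \begin{align*}
    U(g-1)&=U^2-U+1.4Z+(m-0.6P)(D-\beta)-0.6UE\\
    &\geq0.51U^2-U+1.4m-0.42-0.49m^2+0.04(m-U)-0.04PE\\
    &\geq0.51(U-1)^2-0.02(U-1)+0.42\nu-0.56\nu^2\\
    &\geq\nu(0.4-0.56\nu)\ \geq\ 0 .
  \end{align*}
  The last line uses $U-1\leq\nu<0.7$.
\end{proof}

\begin{theorem}\label{thm:complete}
  Let $G$ be a labeled complete graph, let $x$ be a fractional clustering
  of $G$, let $3\leq c\leq16/5$, and put $c'=7c/(10c-25)$. The clustering
  $\cee$ produced by Algorithm~\ref{alg:complete} satisfies
  \[
    \err(\cee)_v\leq c\err^+(x)_v+c'\err^-(x)_v\qquad\text{for all }v\in V(G).
  \]
  In particular, we may take $(c,c')=(3,21/5)$ or $(c,c')=(16/5,16/5)$. On
  rational input, the algorithm runs in deterministic polynomial time.
\end{theorem}
\begin{proof}
  During a round, $1\leq\val(T)\leq|T|\leq n$. So every cluster is
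  nonempty, and a round makes at most $400n^2$ replacements. Each test in
  the inner loop involves two square roots of rational numbers, and can be
  decided exactly by squaring. This proves the claim about running time.

  Put $s=c'/c=7/(10c-25)\in[1,1.4]$. A negative edge with $d_{vw}=a$ has
  budget
  \[ b(a)=s(c-a)=0.7+s(2.5-a). \]
  The function $b$ is nonnegative on $[0,c]$, and it is a convex
  combination of the functions $3.2-a$ and $1.4(3-a)$. Hence, for any
  choice of $v$ and $\rho$, the quantity $M=\omega\sum_{w\in Y}b(d_{vw})$
  satisfies
  \[ M\geq0\qquad\text{and}\qquad M\geq\min\{\beta+0.2Q,\ 1.4\beta\}. \]
  Fix a round with output $T$ and a vertex $v\in S$. Let $\Sigma$ be the
  total surplus of the edges settled at $v$ in this round.

  \caze{1}{$v\notin T$.} The settled edges are the edges $vw$ with
  $w\in T$. Whatever its label, such an edge has surplus at least
  $\min\{d_{vw}-1,\ b(d_{vw})\}$. Choose $\rho$ with $\rho-1=b(\rho)$; then
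  $\rho>1$. The minimum is attained by the first term on $X$ and by the
  second on $Y$, so $\omega\Sigma\geq M-D$. This is clearly nonnegative if
  $D\leq0$, and is nonnegative by Lemma~\ref{lem:out} if $D>0$.

  \caze{2}{$v\in T$.} An edge $vw$ with $w\in S-T$ has surplus at least
  $-(1-d_{vw})_+$. An edge $vw$ with $w\in T$ has surplus at least
  $\min\{d_{vw},\ b(d_{vw})-1\}$, and this expression is $0$ for $w=v$.
  Choose $\rho$ with $\rho=b(\rho)-1$; since $b(1)>2$, we have $\rho>1$.
  Then
  \[
    \omega\Sigma\geq(P-D)+(M-Q)-\omega\sum_{w\in S-T}(1-d_{vw})_+
    \geq U+M-\omega L(v).
  \]
  We have $U+M\geq1$ by Lemma~\ref{lem:in} and $\omega L(v)\leq1$ by
  Lemma~\ref{lem:start}. Thus $\Sigma\geq0$.
\end{proof}

\section{A Rounding Algorithm for One-Sided Biclustering}\label{sec:bip}
Now let $G$ be a labeled complete bipartite graph with partite sets $V_1$
and $V_2$. As in~\cite{PM,CGS,KMZ}, we bound the errors only at the
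vertices of $V_1$. Here the placement of one vertex of $V_1$ does not
affect the errors at any other, and no local search is needed. We choose a
ball in $V_2$, and let a vertex of $V_1$ join it when that vertex cannot
afford to stay out.

We take $c=c'=3$, so a negative edge $vw$ has budget $3-d_{vw}$. For
$v\in S\cap V_1$ and $T\subseteq S\cap V_2$, let
\[
  L(v)=\sum_{w\in S\cap V_2}(1-d_{vw})_+,\qquad
  D_v=\sum_{w\in T\cap N^+(v)}(1-d_{vw}),\qquad
  \beta_v=\sum_{w\in T\cap N^-(v)}(3-d_{vw}).
\]

\begin{algorithm}[ht]
  \caption{Rounding on a complete bipartite graph.}
  \label{alg:bip}
  \begin{algorithmic}
    \STATE{Set $d=3x$ and $S=V(G)$.}
    \WHILE{$S\cap V_1\neq\emptyset$}
    \STATE{Choose $z\in S\cap V_1$ maximizing $L(z)$, and set $T=\{w\in S\cap V_2\st d_{zw}\leq1\}$.}
    \STATE{Output the cluster $T\cup\{z\}\cup\{v\in S\cap V_1\st D_v>\beta_v\}$, and remove it from $S$.}
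    \ENDWHILE
    \STATE{Make every vertex left in $S$ a singleton.}
  \end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bip}
  For every fractional clustering $x$ of a labeled complete bipartite
  graph, the clustering $\cee$ produced by Algorithm~\ref{alg:bip}
  satisfies $\err(\cee)_v\leq3\err(x)_v$ for all $v\in V_1$.
\end{theorem}
\begin{proof}
  Fix a round and a vertex $v\in S\cap V_1$. If $v$ is not in the cluster,
  the edges settled at $v$ have surplus $\beta_v-D_v\geq0$. Suppose that
  $v$ is in the cluster, and let $X=T\cap N^+(v)$ and $Y=T\cap N^-(v)$. The
  surplus settled at $v$ is at least
  \[
    (|X|-D_v)+(\beta_v-|Y|)-\sum_{w\in(S\cap V_2)-T}(1-d_{vw})_+
    \geq|X|-|Y|+\beta_v-L(v).
  \]
  Since $L(v)\leq L(z)$, it suffices to prove that
  \begin{equation}\label{eq:bip}
    |X|-|Y|+\beta_v\geq L(z).
  \end{equation}
  Write $t_w=1-d_{zw}\in[0,1]$ for $w\in T$, so that
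  $L(z)=\sum_{w\in T}t_w$.

  \caze{1}{$d_{vz}\leq1$.} This includes $v=z$. A vertex $w\in X$
  contributes $1\geq t_w$ to the left side of \eqref{eq:bip}. A vertex
  $w\in Y$ contributes $2-d_{vw}\geq2-d_{vz}-d_{zw}\geq t_w$.

  \caze{2}{$d_{vz}>1$.} Then $D_v>\beta_v\geq0$. Put $r=2-d_{vz}<1$. For
  $w\in T$, the triangle inequality gives
  \[ 1-d_{vw}\leq r-t_w\qquad\text{and}\qquad 3-d_{vw}\geq r+t_w . \]
  Since $D_v>0$, the first inequality shows that $r>0$. Summing the first
  over $X$ and the second over $Y$ gives
  $0<D_v-\beta_v\leq r(|X|-|Y|)-L(z)$. Hence $|X|-|Y|>L(z)/r\geq L(z)$,
  which implies \eqref{eq:bip}.
\end{proof}

\section{A Lower Bound for Local Rounding}\label{sec:lower}
On a bipartite graph, the errors at $V_1$ sum to the total number of
errors. The optimality of Theorem~\ref{thm:bip} therefore already follows
from the integrality gap of Chawla, Makarychev, Schramm, and
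Yaroslavtsev~\cite{CMSY}. On complete graphs, the total number of errors
cannot give a lower bound above $2.06$. We borrow the distances $1/3$,
$2/3$, and $1$ from the bipartite example of~\cite{CMSY}, and place them
on a graph so unbalanced that the edges inside $V_1$ are negligible.

\begin{theorem}\label{thm:lower}
  Let $0\leq c<3$ and $c'\geq0$. There are a labeled complete graph $G$, a
  fractional clustering $x$, and a set $V_1\subseteq V(G)$ such that every
  clustering $\cee$ satisfies
  \[
    \sum_{v\in V_1}\err(\cee)_v>\sum_{v\in V_1}\bigl(c\err^+(x)_v+c'\err^-(x)_v\bigr).
  \]
  The same holds for a labeled complete bipartite graph with $V_1$ as a
  partite set.
\end{theorem}
\begin{proof}
  Let $V_1=\{v_1,\ldots,v_k\}$, let $V_2=\{-1,1\}^k$, and let $N=2^k$. For
  $w\in V_2$, label $v_iw$ positive when $w_i=1$. Label all other edges
  negative. Let $x$ be $1/3$ on positive edges, $1$ on the other pairs
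  between $V_1$ and $V_2$, and $2/3$ on pairs within $V_1$ or within $V_2$.
  The triangle inequality could fail only on a triangle with sides
  $1/3,1/3,1$. There is no such triangle, because the ends of a path of two
  positive edges lie on the same side. For each $i$,
  \[ \err^+(x)_{v_i}=N/6\qquad\text{and}\qquad\err^-(x)_{v_i}=(k-1)/3 . \]

  Given a clustering, let $A_i$ be the set of vertices of $V_2$ clustered
  with $v_i$. The number of errors between $v_i$ and $V_2$ is
  $N/2-\sum_{w\in A_i}w_i$. Consider a cluster
  $\{v_i\st i\in I\}\cup A$, where $A\subseteq V_2$. The coordinate
  functions on $V_2$ are orthogonal, so the Cauchy--Schwarz inequality gives
  \[
    \sum_{w\in A}\sum_{i\in I}w_i
    \leq\sqrt{|A|}\,\Bigl(\sum_{w\in V_2}\Bigl(\sum_{i\in I}w_i\Bigr)^2\Bigr)^{1/2}
    =\sqrt{N|A||I|}.
  \]
  By a second application of Cauchy--Schwarz, the sum of these bounds over
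  all clusters is at most $N\sqrt{k}$. The average number of errors at a
  vertex of $V_1$ is thus at least $N(1/2-1/\sqrt{k})$. For large $k$, this
  exceeds $cN/6+c'(k-1)/3$.

  We counted only errors between $V_1$ and $V_2$, so the argument also
  applies after the edges within each side are deleted.
\end{proof}

Because Theorem~\ref{thm:lower} bounds a sum, it also excludes randomized
roundings that achieve a factor below $3$ at each vertex in expectation.

\appendix
\section{Technical Details}\label{apx:details}
\begin{lemma}\label{lem:poly}
  Let $P,Q\geq0$ with $P+Q\geq1$, and let $J=2P-2P^2+1.6PQ-Q^2$. Then
  \[ \varphi(P)+\varphi(Q)-0.6\geq\min\{J,\ 1.2PQ+0.4J\}. \]
\end{lemma}
\begin{proof}
  Let $R_1$ and $R_2$ be the left side minus $J$ and minus $1.2PQ+0.4J$,
  respectively. We show that one of them is nonnegative.

  \caze{1}{$\max\{P,Q\}\geq1$.} If $Q\leq1\leq P$, then
  \[ R_1=(P-1)(2P-1.6Q)+0.4Q(1-Q)\geq0 . \]
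  If $P\leq1\leq Q$, then $R_1=(Q-P)(Q-0.6P)\geq0$. If $P=1+p$ and $Q=1+q$
  with $p,q\geq0$, then
  \[ R_1=0.4(p+q)+(q-0.8p)^2+1.36p^2\geq0 . \]

  \caze{2}{$P,Q\leq1$.} Put $z=1-P$, so that $0\leq z\leq Q$. Expanding
  gives
  \begin{align*}
    R_1&=0.6z^2-(1.2-1.6Q)z+0.4Q(1-Q),\\
    R_2&=-0.6z^2+1.84Qz+0.16Q-Q^2 .
  \end{align*}
  The following four possibilities are exhaustive.
  \begin{itemize}
  \item If $z\leq Q/3$, then
    $R_1=(0.4Q-1.2z)(1-Q)+0.4Qz+0.6z^2\geq0$.
  \item If $Q\geq1/2$, then $1.2-1.6Q\leq0.8(1-Q)$ and $Q\geq1-Q$. Hence
    $R_1\geq0.2z^2+0.4(1-Q-z)^2\geq0$.
  \item If $z\geq Q/3$ and $Q\leq1/3$, we use the concavity of $R_2$ in
    $z$. Its values at $z=Q/3$ and $z=Q$ are $0.16Q-\frac{34}{75}Q^2$ and
    $0.16Q+0.24Q^2$. Both are nonnegative, so $R_2\geq0$.
  \item If $z\geq Q/3$ and $1/3\leq Q\leq1/2$, we use the fact that
    $R_1+R_2$ is affine in $z$. Its values at $z=Q/3$ and $z=Q$ are
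    $0.16Q-\frac{19}{75}Q^2$ and $2.04Q^2-0.64Q$. Both are nonnegative, so
    $R_1+R_2\geq0$. \qedhere
  \end{itemize}
\end{proof}
\end{document}
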